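# A Gaussian comparison theorem for Rényi privacy and reconstruction attacks

Claude

*Autonomous unpublished manuscript*

**Abstract**—Rényi differential privacy (RDP) constrains a mechanism two secrets at a time, whereas a reconstruction attack searches among all secrets at once. Experiments with Gaussian and von Mises–Fisher noise have suggested that the first is a poor guide to the second. We prove that, measured against Gaussian noise, the two are equivalent up to a universal constant. If the Rényi divergences of a mechanism are at most those of Gaussian noise of scale $\sigma$, then for every prior its probability of exact reconstruction is at most that of Gaussian noise of scale $\sigma/7$. The same holds for Bayes' capacity, and a converse holds with no loss. We also treat approximate reconstruction, and mean squared error, for which the critical factor is exactly 2. Finally, for every finite metric space and every prior, we characterise up to universal constants the largest reconstruction risk compatible with a concentrated privacy guarantee.

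**Index Terms**—Rényi differential privacy, metric privacy, Bayes' capacity, reconstruction attacks, chaining

## I. Introduction

Gradients in machine learning can be perturbed with many kinds of noise, and the resulting guarantees are hard to compare. Biswas et al. [1] studied this problem for the Gaussian and von Mises–Fisher (VMF) mechanisms. They used RDP [2] to give both mechanisms the same $(\epsilon,\delta)$, and observed very different protection against reconstruction. They therefore proposed Bayes' capacity [3] as a separate measure. The underlying question is general: *what does a Rényi guarantee imply about reconstruction?*

There are two possible explanations for their observation. RDP might be too weak in principle, because it only compares pairs of secrets. Alternatively, RDP might contain the relevant guarantee, which is then lost when all orders and all distances are reduced to one pair $(\epsilon,\delta)$. We show that RDP does contain it.

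Let $G_\sigma$ be the mechanism that adds Gaussian noise of scale $\sigma$, and let $M$ be any mechanism whose pairwise Rényi divergences are no larger than those of $G_\sigma$. Our main theorem gives

$$\Pr[\text{best attack recovers }X\text{ from }M]\le\Pr[\text{best attack recovers }X\text{ from }G_{\sigma/7}].$$

This holds in every dimension and for every prior on a finite set of candidates. The constant affects only the noise, so the bound is informative both for exponentially small probabilities and for probabilities close to one. The mechanism $M$ may be an entire adaptive training run, and it need not be a post-processing of Gaussian noise of any scale.

**Key contributions:**

1. We prove the comparison for exact and approximate reconstruction (Theorem 1). It follows that a Gaussian-type Rényi guarantee and Gaussian-type protection against reconstruction are equivalent up to a factor of 7 (Corollary 1).
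2. We prove a comparison for mean squared error, with the sharp threshold 2 (Theorem 2).
3. We convert RDP into a bound on Bayes' capacity, and obtain a square-root composition rule (Corollary 2).
4. We characterise the worst-case risk on arbitrary finite metric spaces, including databases with the usual adjacency (Theorem 3).

## II. Related Work

*Reconstruction bounds from privacy parameters.* Balle et al. [4] bound reconstruction using RDP. Hayes et al. [5] and Kulynych et al. [6] obtain sharper bounds from trade-off functions, and Margaryan and Gupta [7] restrict the candidates to a ball. Bounds on squared error have been derived from Fisher information [8] and, more recently, from entropy and rate–distortion theory [9], [10]. These results summarise the mechanism by a worst-case or local quantity. We use the guarantee at all distances simultaneously, and the resulting bound is optimal for each individual prior, up to the stated constants.

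*Leakage of metric privacy.* Metric privacy was introduced in [11]. The Rényi version used here is the concentrated geo-privacy of Liang and Yi [12], which extends zero-concentrated DP (zCDP) [13]. For pure DP, Alvim et al. [14] found the largest Bayes' capacity on databases. For pure metric privacy, Boedihardjo et al. [15] relate accuracy to metric entropy. Theorem 3 treats concentrated guarantees, where many scales can contribute at once.

*Gaussian comparison.* Talagrand [16] showed that the expected supremum of a sub-Gaussian process is controlled by that of a Gaussian process. Van Handel [17] extended this to processes with offsets, and explicit constants appear in [18]. Theorem 1 is an analogue for channels. It faces two further difficulties: the privacy losses are sub-Gaussian under a different measure for each secret, and no factor may be lost in the logarithm of the success probability.

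The closest work is that of Mourtada [19]. He identifies the Bayes' capacity of Gaussian noise with the Wills functional, shows that it decreases under contractions of the domain, and estimates its logarithm up to constants. His comparison is between two Gaussian channels, whereas ours allows an arbitrary channel on one side.

*Techniques.* We use the self-coupling form of rate–distortion theory due to Liu [20], and posterior resampling as in Zadik [21]. Lemma 3 adapts Zadik's area identity for the Gaussian width; a related identity is due to Pathak and Zhivotovskiy [22]. Lemma 1(a) is a self-coupling version of the Bhattacharyya bound of Kolchinsky and Tracey [23]. The single-scale quantities in Theorem 3 come from the diversity measures of Leinster and Cobbold [24].

## III. The Privacy Model

*Notation.* A mechanism $M$ assigns a distribution $M(x)$ to each secret $x\in\mathcal X$. We write $D_\alpha$ for Rényi divergence, $\mathrm{KL}$ for relative entropy and $I$ for mutual information, all with natural logarithms. The vector $Z$ is standard Gaussian in $\mathbb R^p$ and independent of the secret. The Gaussian mechanism is $G_\sigma(x)=\mathcal N(x,\sigma^2I_p)$.

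**Definition 1** (Concentrated metric privacy [12]). A mechanism $M$ on a metric space $(\mathcal X,d)$ is *$d$-concentrated* if

$$D_\alpha(M(x)\|M(x'))\le\frac{\alpha}{2}\,d(x,x')^2\qquad\text{for all }x,x'\in\mathcal X,\ \alpha>1.\tag{1}$$

If $\mathcal X\subseteq\mathbb R^p$ and $d(x,x')=\|x-x'\|/\sigma$, we say that $M$ has *level* $\sigma$.

The mechanism $G_\sigma$ has level $\sigma$, with equality in (1). The following standard facts supply further examples; Appendix A verifies them.

**Proposition 1.**

(i) For $p\ge2$, the VMF mechanism on $\mathbb S^{p-1}$, with density proportional to $e^{\kappa\langle x,y\rangle}$, has level $\sqrt p/\kappa$.

(ii) Suppose that round $t$ of a protocol applies a mechanism of level $\sigma_t$ to an $L_t$-Lipschitz function of $x$. Both may depend on earlier outputs, while $\sigma_t$ and $L_t$ are fixed. Then the transcript has level $(\sum_tL_t^2/\sigma_t^2)^{-1/2}$.

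Equal values of $\epsilon$ need not mean equal levels. In [1], $\kappa=75$ is matched with noise multiplier $1.23$, for $p=13{,}700$ and batch size $128$. The VMF step then has level about $1.56$ on the normalised gradient, while the Gaussian step has level about $0.0096$ on the averaged gradient.

## IV. Privacy Against Reconstruction Attacks

### A. Model for the attack

The secret $X$ is drawn from a prior $\pi$. The attacker sees $Y\sim M(X)$ and outputs a guess $A(Y)\in\mathbb R^p$. We score guesses at *resolution* $\eta\ge0$, using the gain functions

$$g_0(\hat x,x)=\mathbf 1\{\hat x=x\},\qquad g_\eta(\hat x,x)=e^{-\|\hat x-x\|^2/(2\eta^2)}\quad(\eta>0).$$

The corresponding vulnerability is

$$V_\eta(\pi,M)=\sup_A\mathbb E\,g_\eta(A(Y),X).$$

Thus $V_0$ is the success probability of the one-try attack considered in [1]. Priors are finitely supported when $\eta=0$, and are arbitrary Borel probability measures otherwise.

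### B. The comparison theorem

**Theorem 1** (Gaussian comparison). *Let $M$ have level $\sigma$ on $\mathcal X\subseteq\mathbb R^p$. For every prior $\pi$ and every $\eta\ge0$,*

$$V_\eta(\pi,M)\le V_{7\eta}(\pi,G_{\sigma/7}).$$

*In particular, $V_0(\pi,M)\le V_0(\pi,G_{\sigma/7})$.*

Since $G_\sigma$ itself has level $\sigma$, this locates the worst case separately for each prior:

$$V_0(\pi,G_\sigma)\le\sup_{M\text{ of level }\sigma}V_0(\pi,M)\le V_0(\pi,G_{\sigma/7}).$$

Call $M$ *$\sigma$-safe* if $V_0(\pi,M)\le V_0(\pi,G_\sigma)$ for all priors.

**Corollary 1** (Equivalence). *Every $\sigma$-safe mechanism has level $\sigma$, and every mechanism of level $\sigma$ is $\sigma/7$-safe.*

All results of this section are proved in Appendix B.

### C. Mean squared error

Experiments usually report squared error. Write $\mathrm{mmse}(\pi,M)=\inf_A\mathbb E\|A(Y)-X\|^2$. For this quantity, only the limit $\alpha\to1$ of (1) is needed.

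**Theorem 2.** *Suppose that $\mathrm{KL}(M(x)\|M(x'))\le\|x-x'\|^2/(2\sigma^2)$ for all $x,x'$. For every prior with finite second moment and every $c>2$,*

$$\mathrm{mmse}(\pi,M)\ge\Big(1-\frac4{c^2}\Big)\,\mathrm{mmse}(\pi,G_{\sigma/c}).$$

The optimal Gaussian denoising error of a data distribution therefore bounds the error of every attack on every such mechanism.

### D. Ingredients of the proof

For a distribution $\mu$ on a metric space, define

$$\Lambda(v)=\inf\Big\{I(X;X')+\frac{v^2}{8}\,\mathbb E\,d(X,X')^2\ :\ X\sim\mu,\ X'\sim\mu\Big\}.$$

When $d$ is the Euclidean distance and $X\sim\mu$ has finite second moment, also put

$$J(v)=I(X;vX+Z),\qquad m(v)=\mathbb E\|X-\mathbb E[X\mid vX+Z]\|^2.$$

The function $m$ is non-increasing, and the I-MMSE identity [25] states that

$$J(v)=\int_0^vt\,m(t)\,dt.\tag{2}$$

**Lemma 1.** *In the Euclidean case:*

*(a) $\Lambda(v)\le J(v)$.*

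*(b) For any pair $(X,Y)$ with $X\sim\mu$ and any attack $A$, we have $J(v)\le I(X;Y)+\frac{v^2}2\mathbb E\|A(Y)-X\|^2$.*

For $k\ge1$, fix the weights, partial sums and scales

$$w_k=3\cdot4^{-k},\qquad S_k=1-4^{-k},\qquad v_k^2=\frac{4S_kS_{k+1}}{w_kw_{k+1}}.$$

The $v_k$ increase, with $v_1^2=20$ and $v_k^2\le\frac{16}9\,16^k$. The next lemma uses a different Rényi order at each scale. Its weights sum to one, which is why no factor is lost in the exponent.

**Lemma 2** (Chaining over Rényi orders). *Let $M$ be $d$-concentrated on a finite space. Let $(X,Y)$ have any joint law with $X\sim\mu$, and put $\Gamma=\mathbb E\,\mathrm{KL}(P_{Y|X}\|M(X))$. For every $n$,*

$$\Gamma\ge\sum_{k=1}^nw_k\big(I(X;Y)-\Lambda(v_k)\big).$$

**Lemma 3** (Attacks on Gaussian noise). *Let $\pi$ and $\mu$ have the same finite support in $\mathbb R^p$. Let $a,c>0$ and $u=2c+2\sqrt{c^2+a^2}$. Then*

$$-\log V_{1/a}(\pi,G_{1/c})\le\mathrm{KL}(\mu\|\pi)+\min\Big\{\frac{a^2}2m(c),\ \int_c^u\Big(t-\frac c2\Big)m(t)\,dt\Big\}.$$

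To prove Theorem 1, we reweight the joint law of secret and output by the attacker's gain. Lemma 2 bounds the cost of this reweighting from below. Lemma 3 then provides an attack on Gaussian noise that costs no more.

### E. Limits of the comparison

**Proposition 2.**

(i) For $c<2$, the inequality $V_0(\pi,M)\le V_0(\pi,G_{\sigma/c})$ can fail for $M$ of level $\sigma$, and Theorem 2 fails with any positive constant in place of $1-4/c^2$.

(ii) If (1) is assumed only for orders up to a fixed $\alpha_0$, no constant can replace 7.

(iii) No constant gives the same comparison for guessing a binary attribute of the secret.

Part (ii) shows that the whole Rényi curve is needed. Part (iii) shows that the theorem is specific to reconstruction and does not come from a refinement relation.

## V. Bayes' Capacity

The Bayes' capacity $\mathcal C_{\rm Bayes}(M)$ is the supremum of $|F|\,V_0(\pi_F,M)$ over finite sets $F\subseteq\mathcal X$, where $\pi_F$ is uniform on $F$. For densities that are continuous in $x$, it equals the integral $\int\sup_xM(x)(y)\,dy$ used in [1]. It bounds the multiplicative leakage for every prior and every non-negative gain function [3]. Proofs for this section are in Appendix C.

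### A. Converting RDP to Bayes' capacity

Let $\omega(\mathcal X)=\mathbb E\sup_{x\in\mathcal X}\langle Z,x\rangle$ be the Gaussian width.

**Corollary 2.** *If $M$ has level $\sigma$ on a bounded set $\mathcal X\subseteq\mathbb R^p$, then*

$$\mathcal C_{\rm Bayes}(M)\le\mathcal C_{\rm Bayes}(G_{\sigma/7})\le e^{7\omega(\mathcal X)/\sigma}.$$

*For the adaptive protocol of Proposition 1(ii),*

$$\log\mathcal C_{\rm Bayes}\le7\,\omega(\mathcal X)\Big(\sum_tL_t^2/\sigma_t^2\Big)^{1/2}.$$

For example, $T$ rounds of VMF noise on $L$-Lipschitz normalised gradients have log-capacity at most $7\omega(\mathcal X)\kappa L\sqrt{T/p}$. Adding the log-capacities of the rounds gives a bound linear in $T$.

### B. Arbitrary metrics

Let $(\mathcal X,d)$ be a finite metric space. For a distribution $\nu$ and a point $x$ in its support, put

$$\lambda_k(x)=-\log\sum_z\nu_z\,e^{-16^kd(x,z)^2},\qquad\Psi_\nu(x)=\sum_{k\ge1}w_k\lambda_k(x).$$

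The number $\lambda_k(x)$ measures how rare $x$ is at resolution $4^{-k}$. It increases with $k$ and lies in $[0,\log(1/\nu_x)]$. Define

$$\mathcal B(\pi,d)=\sup_\nu\sum_{x:\,\nu_x>0}\pi_x\,\nu_x\,e^{\Psi_\nu(x)}.$$

**Theorem 3** (Worst-case risk for any metric). *There is a universal constant $K$ such that, for every finite metric space and every prior,*

$$\frac1K\,\mathcal B(\pi,d/K)\le\sup_{M\ d\text{-concentrated}}V_0(\pi,M)\le\mathcal B(\pi,d).$$

The lower bound comes from an explicit mechanism. Replacing each $\pi_x$ by 1 characterises the worst-case Bayes' capacity.

**Corollary 3** (Databases). *The largest log-capacity of a $\rho$-zCDP mechanism on $\{0,1\}^n$ is $\min\{n,\sqrt\rho\,n^{3/2}\}$, up to universal multiplicative and additive constants.*

For pure $\epsilon$-DP, the log-capacity is at most $\epsilon n/2$ [14]. At $\rho=\epsilon^2/2=1/n$, the two guarantees therefore allow log-capacities of order $n$ and $\sqrt n$, respectively.

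## VI. Conclusions

A Rényi guarantee that retains all orders and all distances controls reconstruction for every prior. Up to a factor of 7 in the noise, the control is that provided by the Gaussian mechanism. The level of a mechanism is thus a single number that composes like RDP and also certifies Bayes' capacity and mean squared error.

For exact reconstruction, the best factor lies between 2 and 7, and we have not determined it. We have made no attempt to optimise the constant in Theorem 3.

## References

[1] S. Biswas, M. Dras, P. Faustini, N. Fernandes, A. McIver, C. Palamidessi and P. Sadeghi, "Comparing privacy notions for protection against reconstruction attacks in machine learning," arXiv:2502.04045, 2025.

[2] I. Mironov, "Rényi differential privacy," *CSF*, 2017.

[3] M. Alvim et al., *The Science of Quantitative Information Flow*. Springer, 2020.

[4] B. Balle, G. Cherubin and J. Hayes, "Reconstructing training data with informed adversaries," *IEEE S&P*, 2022.

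[5] J. Hayes, S. Mahloujifar and B. Balle, "Bounding training data reconstruction in DP-SGD," *NeurIPS*, 2023.

[6] B. Kulynych et al., "Unifying re-identification, attribute inference, and data reconstruction risks in differential privacy," *NeurIPS*, 2025.

[7] J. Margaryan and N. Gupta, "Ball differential privacy: How to mitigate data reconstruction with less noise," arXiv:2607.04209, 2026.

[8] C. Guo, B. Karrer, K. Chaudhuri and L. van der Maaten, "Bounding training data reconstruction in private (deep) learning," *ICML*, 2022.

[9] M. Cairney-Leeming, S. Bombari and M. Mondelli, "A sharp transition in data reconstruction under differential privacy," arXiv:2609.37344, 2026.

[10] H. Bourne and R. Allison, "From pixels to privacy-sensitive features: An information-theoretic framework for reconstruction bounds," arXiv:2610.13768, 2026.

[11] K. Chatzikokolakis, M. Andrés, N. Bordenabe and C. Palamidessi, "Broadening the scope of differential privacy using metrics," *PETS*, 2013.

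[12] Y. Liang and K. Yi, "Concentrated geo-privacy," *CCS*, 2023.

[13] M. Bun and T. Steinke, "Concentrated differential privacy: Simplifications, extensions, and lower bounds," *TCC*, 2016.

[14] M. Alvim, M. Andrés, K. Chatzikokolakis, P. Degano and C. Palamidessi, "Differential privacy: On the trade-off between utility and information leakage," arXiv:1103.5188, 2011.

[15] M. Boedihardjo, T. Strohmer and R. Vershynin, "Metric geometry of the privacy-utility tradeoff," arXiv:2405.00329, 2024.

[16] M. Talagrand, "Regularity of Gaussian processes," *Acta Math.*, vol. 159, 1987.

[17] R. van Handel, "On the subgaussian comparison theorem," arXiv:2512.18588, 2025.

[18] "Information, estimation and the sub-Gaussian comparison theorem," arXiv:2612.31552, 2026.

[19] J. Mourtada, "Universal coding, intrinsic volumes, and metric complexity," arXiv:2303.07279, 2023.

[20] J. Liu, "Simple and sharp generalization bounds via lifting," arXiv:2508.18682, 2025.

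[21] I. Zadik, "A Bayesian proof and interpretation of Talagrand's majorizing measure theorem," arXiv:2605.30321, 2026.

[22] R. Pathak and N. Zhivotovskiy, "Gaussian width of convex sets via integral decompositions, projections, and the distribution of intrinsic volumes," arXiv:2603.02714, 2026.

[23] A. Kolchinsky and B. Tracey, "Estimating mixture entropy with pairwise distances," *Entropy*, vol. 19, 2017.

[24] T. Leinster and C. Cobbold, "Measuring diversity: The importance of species similarity," *Ecology*, vol. 93, 2012.

[25] D. Guo, S. Shamai and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[26] G. N. Watson, *A Treatise on the Theory of Bessel Functions*, 2nd ed. Cambridge, 1944, ch. XV.

[27] D. Blackwell, "Equivalent comparisons of experiments," *Ann. Math. Statist.*, vol. 24, 1953.

[28] R. Vitale, "The Wills functional and Gaussian processes," *Ann. Probab.*, vol. 24, 1996.

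## Appendix A. Proofs for Section III

### Proof of Proposition 1

(i) Let $U$ be uniform on the sphere and $F(\theta)=\log\mathbb Ee^{\langle\theta,U\rangle}$. Let $j_k$ be the positive zeros of the Bessel function of order $p/2-1$. The product formula and Rayleigh's sum [26] give

$$F(\theta)=\sum_k\log(1+\|\theta\|^2/j_k^2),\qquad\sum_k2/j_k^2=1/p.$$

The $k$th summand has Hessian at most $(2/j_k^2)I_p$, so $F(\theta)-\|\theta\|^2/(2p)$ is concave. Put $\theta=\kappa x$, $\theta'=\kappa x'$ and $\theta_\alpha=\alpha\theta+(1-\alpha)\theta'$. Concavity at $\theta=\frac1\alpha\theta_\alpha+(1-\frac1\alpha)\theta'$ yields

$$(\alpha-1)D_\alpha=F(\theta_\alpha)-\alpha F(\theta)+(\alpha-1)F(\theta')\le\alpha(\alpha-1)\frac{\|\theta-\theta'\|^2}{2p}.$$

(ii) Given any history, round $t$ has divergence at most $\alpha L_t^2\|x-x'\|^2/(2\sigma_t^2)$. These bounds add under adaptive composition [2]. ∎

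## Appendix B. Proofs for Section IV

We will use the inequality

$$\sum_{k\ge1}w_k\min\{16^ka,\,b\}\le5\sqrt{ab}\qquad(a,b\ge0).\tag{3}$$

To check it for $a,b>0$, write $\sqrt{b/a}=4^jt$ with $j\in\mathbb Z$ and $1\le t\le4$. The sum over all $k\in\mathbb Z$ equals $4^{j+1}a+4^{-j}b=\sqrt{ab}\,(4/t+t)\le5\sqrt{ab}$.

### A. Proof of Lemma 1

(a) Let $U=vX+Z$, and let $X'$ be a conditionally independent copy of $X$ given $U$. Then $I(X';X,U)=J(v)$, so

$$J(v)-I(X;X')=I(X';U\mid X)=\mathbb E\,\mathrm{KL}\big(P_{U|X,X'}\,\|\,\mathcal N(vX,I_p)\big).$$

A distribution with mean $\bar u$ has relative entropy at least $\|\bar u-z\|^2/2$ with respect to $\mathcal N(z,I_p)$. With $\bar U=\mathbb E[U\mid X,X']$, the right-hand side is therefore at least $\frac12\mathbb E\|\bar U-vX\|^2$. By symmetry in $X$ and $X'$, this equals

$$\tfrac14\,\mathbb E\big[\|\bar U-vX\|^2+\|\bar U-vX'\|^2\big]\ge\tfrac{v^2}8\,\mathbb E\|X-X'\|^2.$$

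(b) Take $Z$ independent of $(X,Y)$. Then $J(v)\le I(X;Y)+I(X;U\mid Y)$, and

$$I(X;U\mid Y)\le\mathbb E\,\mathrm{KL}\big(\mathcal N(vX,I_p)\,\|\,\mathcal N(vA(Y),I_p)\big)=\tfrac{v^2}2\,\mathbb E\|A(Y)-X\|^2.\qquad∎$$

### B. Proof of Lemma 2

We may assume $\Gamma<\infty$. The Donsker–Varadhan inequality, applied to $(\alpha-1)\log(dP/dP')$, gives

$$\mathrm{KL}(Q\|P')\le\frac\alpha{\alpha-1}\mathrm{KL}(Q\|P)+D_\alpha(P\|P').\tag{4}$$

Set $X_n=X$ and extend to a Markov chain

$$Y-X_n-X_{n-1}-\dots-X_0,$$

in which $(X_k,X_{k-1})$ attains $\Lambda(v_k)$. This is possible because all these couplings have both marginals equal to $\mu$. Put

$$I_k=I(X_k;Y),\qquad\Gamma_k=\mathbb E\,\mathrm{KL}(P_{Y|X_k}\|M(X_k)),\qquad r_k^2=\mathbb E\,d(X_k,X_{k-1})^2.$$

By the Markov property,

$$\mathbb E\,\mathrm{KL}(P_{Y|X_k}\|M(X_{k-1}))=I(X_k;Y\mid X_{k-1})+\Gamma_{k-1}=I_k-I_{k-1}+\Gamma_{k-1}.$$

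Bound the left-hand side by (4) and (1), with $P=M(X_k)$ and $\alpha=S_{k+1}/w_{k+1}$. For this order, $\alpha/(\alpha-1)=S_{k+1}/S_k$. Multiplying by $S_k$ gives

$$S_k(I_k-I_{k-1})+S_k\Gamma_{k-1}\le S_{k+1}\Gamma_k+w_k\frac{v_k^2}8r_k^2.$$

In particular, every $\Gamma_k$ is finite. On summing over $k$, the $\Gamma$ terms telescope. Since $S_k=\sum_{j\le k}w_j$, we obtain

$$\sum_{k=1}^nw_k\Big(I_n-I_{k-1}-\frac{v_k^2}8r_k^2\Big)\le S_{n+1}\Gamma_n-S_1\Gamma_0\le\Gamma.$$

Finally, data processing gives $I_{k-1}\le I(X_k;X_{k-1})$, so $I_{k-1}+v_k^2r_k^2/8\le\Lambda(v_k)$. ∎

### C. Proof of Lemma 3

Write $g=g_{1/a}$ and $V=V_{1/a}(\pi,G_{1/c})$. Throughout, $X\sim\mu$ and $U=cX+Z$.

*First bound.* Use the attack $A(U)=\mathbb E[X\mid U]$. A change of prior and Jensen's inequality give

$$V\ge\mathbb E\Big[\frac{\pi_X}{\mu_X}\,g(A(U),X)\Big]\ge\exp\Big(-\mathrm{KL}(\mu\|\pi)-\frac{a^2}2m(c)\Big).$$

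*Second bound.* For $t>0$, define

$$\psi(t)=\mathbb E\max_{\hat x}\,\log\sum_x\pi_x\,g(\hat x,x)\exp\Big(c\langle Z,x-X\rangle-\frac{ct}2\|x-X\|^2\Big).$$

The maximum is attained in the convex hull of the support, and a maximiser can be chosen measurably. The integrand is $O(1+\|Z\|)$ in absolute value.

Let $\phi_x$ be the density of $cx+Z$, and let $\phi_\mu=\sum_x\mu_x\phi_x$. Then

$$V=\mathbb E\Big[\frac{\phi_X(U)}{\phi_\mu(U)}\,\max_{\hat x}\sum_x\pi_x\,g(\hat x,x)\frac{\phi_x(U)}{\phi_X(U)}\Big].$$

By Jensen's inequality,

$$\log V\ge J(c)+\psi(c).\tag{5}$$

Up to a term that does not depend on $x$ or $\hat x$, the exponent in $\psi(t)$ equals $c\langle tX+Z,x\rangle-ct\|x\|^2/2$. We can therefore choose the maximiser as a function of $tX+Z$. The normalised summands at this maximiser form a distribution $\nu_t$, which is also a function of $tX+Z$.

For $t'<t$, use the same $\hat x$ in $\psi(t')$ and apply Jensen's inequality under $\nu_t$:

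$$\psi(t')-\psi(t)\ge\frac{c(t-t')}2\,\mathbb E\sum_x\nu_t(x)\|x-X\|^2\ge\frac{c(t-t')}2\,m(t).$$

The last step holds because a sample from $\nu_t$ is a randomised estimator of $X$ from $tX+Z$. Summing over finer and finer partitions of $[c,u]$ gives

$$\psi(c)\ge\psi(u)+\frac c2\int_c^um(t)\,dt.\tag{6}$$

To bound $\psi(u)$, choose $\hat x=X$, and let $(X,X')$ attain $\Lambda(u)$, independently of $Z$. Apply the inequality $\log\sum_x\pi_xe^{f(x)}\ge\sum_x\nu_xf(x)-\mathrm{KL}(\nu\|\pi)$ with $\nu=P_{X'|X}$. The term containing $Z$ has mean zero, so

$$\psi(u)\ge-\mathrm{KL}(\mu\|\pi)-I(X;X')-\frac{a^2+cu}2\,\mathbb E\|X-X'\|^2.$$

Our choice of $u$ makes $(a^2+cu)/2=u^2/8$. Lemma 1(a) then gives $\psi(u)\ge-\mathrm{KL}(\mu\|\pi)-J(u)$. Combining this with (5) and (6),

$$-\log V\le\mathrm{KL}(\mu\|\pi)+J(u)-J(c)-\frac c2\int_c^um(t)\,dt.$$

By (2), this is the second bound. ∎

### D. Proof of Theorem 1

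Rescale so that $\sigma=1$. Suppose first that $\eta>0$ and that $\pi$ has finite support. Put

$$b=1/\eta,\qquad a=b/7,\qquad u=14+2\sqrt{49+a^2}.$$

*Step 1: reweighting.* Fix an attack $A$ on $M$, with expected gain $q>0$. Multiply the joint law of secret and output by $g_\eta(A(y),x)/q$, and let $(X,Y)$ have the resulting law. Let $\mu$ be the law of $X$, let $r^2=\mathbb E\|A(Y)-X\|^2$, and let $\Gamma$ be as in Lemma 2. The functions $J$ and $m$ now refer to this $\mu$.

The relative entropy of the new law with respect to the old one is $-b^2r^2/2-\log q$. By the chain rule,

$$-\log q=\mathrm{KL}(\mu\|\pi)+\Gamma+\tfrac12b^2r^2.\tag{7}$$

By Lemma 3 with $c=7$, it suffices to prove

$$\Gamma+\tfrac12b^2r^2\ge\min\Big\{\frac{a^2}2m(7),\ \int_7^u\Big(t-\frac72\Big)m(t)\,dt\Big\}.\tag{8}$$

*Step 2: chaining.* Apply Lemma 2 to the indices with $v_k\le u$. Both parts of Lemma 1 then give

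$$\Gamma+\tfrac12u^2r^2\ge\Delta:=\sum_{k:\,v_k\le u}w_k\big(J(u)-J(v_k)\big).\tag{9}$$

*Step 3: two bounds on $\Delta$.* Since $u>7$, the first term and (2) give

$$\Delta\ge\frac34\cdot\frac{49-20}2\,m(7)=\frac{87}8\,m(7).\tag{10}$$

Next, let $W(t)=\sum_{k:\,v_k\le t}w_k$, so that $\Delta=\int_0^utW(t)m(t)\,dt$. By (3), $\sum_kw_k\min\{v_k^2,s^2\}\le20s/3\le7s$ for all $s\ge0$. Hence

$$\int_0^stW(t)\,dt=\frac12\sum_kw_k(s^2-v_k^2)_+\ge\frac12(s^2-7s)_+=\int_0^s\Big(t-\frac72\Big)\mathbf 1\{t\ge7\}\,dt.$$

The function $m(t)\mathbf 1\{t\le u\}$ is non-negative and non-increasing. It is therefore, almost everywhere, a positive mixture of indicators of intervals $[0,s]$. Integrating the last inequality over this mixture gives

$$\Delta\ge\int_7^u\Big(t-\frac72\Big)m(t)\,dt.\tag{11}$$

*Step 4: conclusion.* If $b\ge u$, then (8) follows from (9) and (11).

Suppose that $b<u$, that is, $u/a>7$. The ratio $u/a$ decreases in $a$ and is less than 7 at $a=5$. Thus $a<5$ and $u<32$. By (9) and (10),

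$$\Gamma+\tfrac12b^2r^2\ge\frac{b^2}{u^2}\,\Delta\ge\frac{49\cdot87}{8192}\,a^2m(7)\ge\frac{a^2}2m(7).$$

This proves (8), and hence $q\le V_{7\eta}(\pi,G_{1/7})$.

*Step 5: limits.* Suppose that the support points of $\pi$ are at least $\delta$ apart. Rounding guesses to the support shows that $V_\eta\le V_0+e^{-\delta^2/(8\eta^2)}$ for any mechanism. Also $V_0\le V_\eta$. Letting $\eta\downarrow0$ proves the case $\eta=0$.

For a general prior and $\eta>0$, round the secret to the nearest of the first $n$ points of a dense sequence in $\mathcal X$. The expected gain of an attack, as a function of the secret, is bounded. By Pinsker's inequality it is also Lipschitz, with a constant independent of the attack. The vulnerabilities of both $M$ and $G_{1/7}$ therefore converge as $n\to\infty$, and the inequality passes to the limit. ∎

### E. Proof of Corollary 1

The second assertion is Theorem 1. For the first, apply $\sigma$-safety to all priors on a pair $\{x,x'\}$. By Blackwell's theorem for two hypotheses [27], domination of these Bayes vulnerabilities implies domination of every $f$-divergence. Hence $D_\alpha(M(x)\|M(x'))\le D_\alpha(G_\sigma(x)\|G_\sigma(x'))$, which is (1). ∎

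### F. Proof of Theorem 2

Take $\sigma=1$, $\mu=\pi$ and $Y\sim M(X)$. Let $X'\sim\pi$ be coupled to $X$, and conditionally independent of $Y$ given $X$. Then

$$I(X;Y)\le I(X;X')+I(X;Y\mid X')\le I(X;X')+\mathbb E\,\mathrm{KL}(M(X)\|M(X')).$$

Optimising the coupling gives $I(X;Y)\le\Lambda(2)\le J(2)$. For finite priors, this inequality also follows from [23]. By (2) and Lemma 1(b),

$$\frac{c^2-4}2\,m(c)\le J(c)-J(2)\le\frac{c^2}2\,\mathrm{mmse}(\pi,M).\qquad∎$$

### G. Proof of Proposition 2

All priors below are uniform, and $\Phi$ is the standard normal distribution function.

(i) On $\{0,r\}$, let $M$ report the wrong point with probability $1/(1+e^{r^2/2})$. Its privacy loss is at most $r^2/2$, so it has level 1. Its error probability is at most $e^{-r^2/2}$, and its mmse is at most $r^2e^{-r^2/2}$.

The error probability for $G_{1/c}$ is $\Phi(-cr/2)=e^{-(c^2/8+o(1))r^2}$, and its mmse is at least $r^2/4$ times this. Both claims follow as $r\to\infty$.

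(ii) We may assume $\alpha_0\ge2$. Let $\mathcal X=\{2e_1,\dots,2e_N\}\subset\mathbb R^N$ with $N\ge4$, and let $t=N^{1/\alpha_0-1}$. Let $M$ output the secret with probability $t$, and a uniform point otherwise. For distinct secrets,

$$e^{(\alpha_0-1)D_{\alpha_0}}\le1+2t(3tN)^{\alpha_0-1}\le3^{\alpha_0}.$$

Thus $D_\alpha\le2\log3<4$ for $\alpha\le\alpha_0$, and (1) holds for these orders with $\sigma=1$. The capacity of $M$ is at least $tN=N^{1/\alpha_0}$. By (12) below, that of $G_{1/c}$ is at most $e^{2c\sqrt{2\log N}}$, which is smaller for large $N$.

(iii) Let $\mathcal X=\{re_1,\dots,re_N\}$ with $N$ even, and let $M(re_i)=\mathcal N(r\cdot(i\bmod2),1)$. This mechanism has level 1, and the parity of $i$ can be guessed with probability $\Phi(r/2)$.

Under $G_{1/c}$, the output distribution for either parity has $\chi^2$-divergence $2(e^{c^2r^2}-1)/N$ from pure noise. The best probability of guessing the parity therefore tends to $1/2$ as $N\to\infty$. ∎

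## Appendix C. Proofs for Section V

### A. Proof of Corollary 2

Apply Theorem 1 to uniform priors on finite subsets. Then use the inequality for the Wills functional [28] (see also [19]):

$$\mathcal C_{\rm Bayes}(G_\sigma)=\mathbb E\sup_{x\in\mathcal X}\exp\Big(\frac{\langle Z,x\rangle}\sigma-\frac{\|x\|^2}{2\sigma^2}\Big)\le e^{\omega(\mathcal X)/\sigma}.\tag{12}$$

The composition bound follows from Proposition 1(ii). ∎

### B. Proof of Theorem 3: upper bound

Fix an attack with success probability $q>0$, and condition the joint law of secret and output on success. Let $\mu$ be the conditional law of $X$. Now $X$ is a function of $Y$, so $I(X;Y)$ equals the entropy $H(\mu)$. As in (7), $-\log q=\mathrm{KL}(\mu\|\pi)+\Gamma$. Letting $n\to\infty$ in Lemma 2 gives

$$\log q\le\mathbb E\log\pi_X+\sum_kw_k\Lambda(v_k).$$

Define $\lambda_k$ using $\nu=\mu$. Given $X=x$, draw $U$ from the distribution $P_x(z)=\mu_ze^{\lambda_k(x)-16^kd(x,z)^2}$. Let $X'$ be a conditionally independent copy of $X$ given $U$. Then

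$$I(X;X')\le I(X;U)\le\mathbb E\,\mathrm{KL}(P_X\|\mu)=\mathbb E\lambda_k(X)-16^k\,\mathbb E\,d(X,U)^2.$$

Moreover, $\mathbb E\,d(X,X')^2\le4\,\mathbb E\,d(X,U)^2$ and $v_k^2/2\le16^k$. Hence $\Lambda(v_k)\le\mathbb E\lambda_k(X)$. By Jensen's inequality,

$$q\le\exp\mathbb E[\log\pi_X+\Psi_\mu(X)]\le\sum_x\mu_x\pi_xe^{\Psi_\mu(x)}\le\mathcal B(\pi,d).\qquad∎$$

### C. Proof of Theorem 3: lower bound

Fix $\nu$. For $x\in\mathcal X$ and $y$ in the support of $\nu$, write $r=d(x,y)$ and define

$$\ell_k=\lambda_k(y)-4\cdot16^kr^2,\qquad s=\sup_k\ell_k-\ell_1,\qquad Q(x,y)=s+16r^2,$$

$$f_k(x,y)=\max_{1\le j\le k}\{\lambda_j(y)-5\cdot16^jr^2\},\qquad h(x,y)=\sum_kw_kf_k(x,y).$$

Then $h(y,y)=\Psi_\nu(y)$. If $j$ attains the maximum in $f_k$, then $0\le f_k-f_1\le s-(16^j-16)r^2$. Consequently,

$$f_k\le f_1+s,\qquad16^jr^2\le Q.\tag{13}$$

*Step 1: total mass.* We show that, for a universal constant $K_0$ and every $x$,

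$$\sum_y\nu_y\,e^{h(x,y)+Q(x,y)/4}\le K_0.\tag{14}$$

We have $w_1=3/4$ and $f_1=\ell_1-16r^2$. Thus (13) gives $h\le f_1+s/4$, and so

$$h+Q/4\le\tfrac12\big(\ell_1+\sup_k\ell_k\big)-12r^2.$$

Let $\beta(t)=\nu\{z:d(x,z)\le t\}$. For $t\ge r$, the triangle inequality gives $\lambda_k(y)\le-\log\beta(t)+16^k(r+t)^2$. Taking $t=r$ shows that $\sup_k\ell_k\le-\log\beta(r)$. If $(i-1)/4\le r<i/4$ for an integer $i\ge1$, taking $t=i/4$ shows that $\ell_1\le-\log\beta(i/4)+8i-4$.

Ordering the points by their distance from $x$, we also have

$$\sum_{y:\,d(x,y)\le t}\frac{\nu_y}{\sqrt{\beta(d(x,y))}}\le\int_0^{\beta(t)}\frac{dz}{\sqrt z}=2\sqrt{\beta(t)}.$$

Summing over the shells $(i-1)/4\le r<i/4$ proves (14), with $K_0=2\sum_{i\ge1}e^{4i-2-3(i-1)^2/4}$.

*Step 2: increments.* Let $\delta=d(x,x')$, so that $d(x',y)\le r+\delta$. Let $j$ attain the maximum in $f_k(x,y)$. Bounding $f_k(x',y)$ below by its $j$th term, and then by its first term, gives

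$$f_k(x,y)-f_k(x',y)\le10\cdot16^jr\delta+5\cdot16^k\delta^2,$$

$$f_k(x,y)-f_k(x',y)\le s+80(r+\delta)^2.$$

With (13), these imply

$$f_k(x,y)-f_k(x',y)\le10\delta\min\{16^kr,\,Q/r\}+\min\{5\cdot16^k\delta^2,\ s+80(r+\delta)^2\},$$

where the first term is zero if $r=0$. Apply (3) to both terms, and use $\sqrt{s+80(r+\delta)^2}\le\sqrt{5Q}+\sqrt{80}\,\delta$. The result is

$$h(x,y)-h(x',y)\le75\,\delta\sqrt{Q(x,y)}+100\,\delta^2.\tag{15}$$

*Step 3: the mechanism.* Define

$$M(x)(y)=\frac{\nu_y\,e^{h(x,y)}}{2K_0},$$

and give the remaining mass to a symbol $\bot$. By (14), $M(x)(\bot)\ge1/2$. The attack that guesses $y$ on output $y$ succeeds with probability at least

$$\frac1{2K_0}\sum_y\pi_y\nu_ye^{\Psi_\nu(y)}.\tag{16}$$

Let $L=\log(M(x)/M(x'))$. Apply (15) with $x$ and $x'$ exchanged, and then use (14) and $\sqrt Q\le e^{Q/4}$. This gives

$$L(\bot)\le2\sum_y\big(M(x')(y)-M(x)(y)\big)_+\le2\sum_yM(x')(y)\big(75\delta\sqrt{Q(x',y)}+100\delta^2\big)\le75\delta+100\delta^2.$$

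Put $\theta=75\delta$, $\xi(y)=\sqrt{Q(x,y)}$ and $\xi(\bot)=1$. We have shown that

$$L\le\theta\xi+\theta^2,\qquad\mathbb E_{M(x)}\,e^{\xi^2/4}\le\tfrac12+e^{1/4}<2.\tag{17}$$

The corresponding statement holds with $x$ and $x'$ exchanged.

*Step 4: Rényi divergences.* We deduce that $D_\alpha:=D_\alpha(M(x)\|M(x'))=O(\alpha\theta^2)$, with a universal constant. By monotonicity in $\alpha$, it suffices to treat $\alpha\ge2$.

If $\alpha\theta\ge1$, use $(\alpha-1)\theta\xi\le\xi^2/4+(\alpha-1)^2\theta^2$ in (17):

$$(\alpha-1)D_\alpha\le\log2+\alpha(\alpha-1)\theta^2\le3\alpha(\alpha-1)\theta^2.$$

If $\alpha\theta<1$, use the following consequence of Taylor's theorem, valid for $t>0$:

$$t^\alpha-1-\alpha(t-1)\le\tfrac12\alpha(\alpha-1)\max\{1,t^\alpha\}\log^2t.$$

Set $t=e^L$ and average under $M(x')$ to obtain

$$D_\alpha\le\frac\alpha2\Big(\mathbb E_{M(x)}\big[e^{(\alpha-1)L}L_+^2\big]+\mathbb E_{M(x')}\big[(-L)_+^2\big]\Big).$$

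By (17), the first expectation is at most $\theta^2\,\mathbb E_{M(x)}[(\xi+1)^2e^{\xi+1}]=O(\theta^2)$. The second is $O(\theta^2)$ by the exchanged form of (17).

Thus $M$ is $Kd$-concentrated for a universal $K$, which we may take to be at least $2K_0$. Carry out the construction with $d/K$ in place of $d$, and take the supremum of (16) over $\nu$. ∎

### D. Proof of Corollary 3

By group privacy [13], $\rho$-zCDP is equivalent to (1) with $d=\sqrt{2\rho}\,d_H$, where $d_H$ is Hamming distance. Put $N=2^n$, and let $R=\sqrt{2\rho}\,n$ be the diameter.

For the upper bound, $\lambda_k(x)\le\min\{16^kR^2,\log(1/\nu_x)\}$. By (3), for $0<t\le1$,

$$\Psi_\nu(x)\le5R\sqrt{\log(1/\nu_x)}\le t\log(1/\nu_x)+\frac{25R^2}{4t}.$$

Since $\sum_x\nu_x^{1-t}\le N^t$, Theorem 3 bounds the log-capacity by $t\log N+25R^2/(4t)$. Optimising $t$, and using the trivial bound $\log N$, gives $\min\{\log N,\,5R\sqrt{\log N}\}$.

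For the lower bound, take $\nu$ uniform and use the metric $d/K$. By Hoeffding's inequality, the points within Hamming distance $n/4$ of $x$ have mass at most $e^{-n/8}$. Hence

$$\lambda_k(x)\ge\frac n8\min\{1,\,16^k\rho n/K^2\}-\log2.$$

Keep only the term of $\Psi_\nu$ given by the least $k\ge1$ with $16^k\rho n\ge K^2$. This yields

$$\Psi_\nu(x)\ge\frac{3n}{32}\min\{1,\sqrt{\rho n}/K\}-\log2,$$

and Theorem 3 completes the proof. ∎
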